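# Modal regression for circular response with unknown shape: minimax rates and oracle efficiency under smooth asymmetry

Claude

*Autonomous unpublished manuscript*

**ABSTRACT**

The conditional modal direction of a skewed circular response can be estimated at the rate of ordinary regression when the form of the conditional density is known. This paper studies how much of that knowledge is needed. A unimodal density is split into its heights and its asymmetry, the latter being recorded by the midpoints of the highest-density arcs. The heights must be positive, with non-degenerate slopes, but may otherwise change arbitrarily with the $d$ covariates. Suppose that the modal direction has Hölder smoothness $\beta$, and that the asymmetry has smoothness $s\ge1$ in the arc length and depends on $k$ covariates with smoothness $\gamma\ge\beta$. With $\tau=3/s+k/\gamma$, the minimax rate is shown to be $n^{-1/(2+\max\{d/\beta,\tau\})}$. For $s>1$, under a local continuity condition, the local likelihood estimator that knows the error laws can be matched to first order, uniformly, if and only if $\tau<d/\beta$. In the two-piece model with one covariate, $\beta=2$ and constant peakedness, the base density, concentration, peakedness and weight function can therefore all be unknown at no asymptotic cost, provided the weight function has smoothness above six. This threshold is sharp.

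**KEYWORDS**

adaptive estimation, directional statistics, local likelihood, minimax rate, modal direction regression

## 1 | INTRODUCTION

When a direction is recorded together with covariates, interest often lies in the most likely direction. For a skewed response this differs from the mean direction, and the gap between the two changes with the concentration. The flight orientation of migrating songbirds, analyzed by Ameijeiras-Alonso and Gijbels (2026), is an example. It is asymmetric, and its concentration varies with altitude and wind. In such data, a change in the mean direction need not reflect a change in the preferred direction.

Those authors estimate the modal direction by local likelihood in a two-piece family. With one covariate, their local linear estimator has an error of order $n^{-2/5}$, compared with the bound $n^{-1/4}$ for the kernel modal estimator. The gain rests on knowing the base family, a weight function and two peakedness parameters. The authors name the assumed distribution as a drawback. They leave open the estimation of the peakedness, including its dependence on the covariate.

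Our first objective is to find what makes the faster rate possible. We work with positive unimodal densities with non-degenerate slopes, and assume no parametric form. We show that the cost of an unknown shape is governed by the smoothness of the *asymmetry* alone. The density needs no more than Lipschitz regularity in the response, and no continuity in the covariates. We determine the minimax rate whenever the asymmetry is at least as smooth in the covariates as the modal direction. The result ranges from an asymmetry shared by all covariate values to one that depends on every covariate.

Our second objective is to recover the efficiency of local likelihood as well as its rate. Under a continuity condition at the point of interest, we give a necessary and sufficient condition on the smoothness indices for this to be possible.

Both results rest on a loss function for nested arcs, whose excess risk is comparable to a weighted squared distance whatever the heights of the density.

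Section 2 reviews earlier work and introduces the representation of unimodal densities. Section 3 presents the model and the estimators, and Section 4 states the theory. Section 5 applies it to the two-piece family, and Section 6 discusses its limits. The proofs are in the Appendices.

## 2 | MODAL REGRESSION FOR CIRCULAR RESPONSE

Angles are real numbers read modulo $2\pi$, and $|u|_\circ=\min_{j\in\mathbb Z}|u-2\pi j|$ is the geodesic distance from $u$ to zero.

### 2.1 | Semiparametric regression

The two-piece density of Ameijeiras-Alonso et al. (2022) with modal direction $m$ is, at the point $m+u$, proportional to

$$
f\{u+p_Lw(u)\}\ \text{ for } -\pi\le u<0,\qquad f\{u+p_Rw(u)\}\ \text{ for } 0\le u<\pi. \tag{1}
$$

Here $f$ is a symmetric unimodal base density, $w$ is an odd periodic weight function, and $p_L,p_R$ are the peakedness parameters. Ameijeiras-Alonso and Gijbels (2026) take $f$ in a known family indexed by a concentration. They let $m$ and the concentration vary smoothly with the covariate, and treat $w,p_L,p_R$ as known.

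### 2.2 | Nonparametric regression

The kernel estimator of Alonso-Pena and Crujeiras (2020, 2023) maximizes an estimate of the conditional density. Its error bound matches the Euclidean rate $n^{-2/(d+7)}$ of Chen et al. (2016) at $d=1$. Both analyses assume a smooth joint density. Without covariates, the optimal rate for the mode of a density with $s+1$ derivatives is $n^{-s/(2s+3)}$ (Romano, 1988). Minimax theory for the conditional mean direction is given by Nguyen et al. (2023).

Ordinary regression rates for the mode are available under symmetric errors (Lee, 1993; Yao et al., 2012). Efficient estimation with an unknown symmetric error law is classical (Stone, 1975; Bickel, 1982), and Linton and Xiao (2007) adapt to an unknown error law in nonparametric regression. If the error law does not depend on the covariates, one can also smooth the mean direction and add the mode of the residuals. These routes are not available for a skewed response whose concentration varies arbitrarily.

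### 2.3 | Midpoints and heights

Consider a continuous circular density that is strictly monotone between its mode and its antimode. Its upper level sets are nested arcs. Let $\mu(r)$ be the midpoint of the one with length $2r$, for $0\le r\le\pi$. Then $\mu$ is 1-Lipschitz and $\mu(0)$ is the modal direction. The density is symmetric exactly when $\mu$ is constant.

Fix $\lambda\in(0,1)$ and put $\lambda'=(1+\lambda)/2$. A *curve* is a $\lambda'$-Lipschitz function $\nu:[0,\pi]\to\mathbb R$. A function given only on $[0,b]$ is extended as a constant. The map

$$
\Lambda_\nu(r)=r-|\phi-\nu(r)|_\circ
$$

increases with slope in $[1-\lambda',2]$, and has a unique zero $\rho_\nu(\phi)\in[0,\pi]$. The set $\{\rho_\nu\le r\}$ is the arc with midpoint $\nu(r)$ and length $2r$. A density with midpoint curve $\mu$ can thus be written as

$$
\phi\mapsto H\{\cos\rho_\mu(\phi)\},\qquad H\text{ increasing},\qquad 2\int_0^\pi H(\cos r)\,dr=1. \tag{2}
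$$

We call $H$ the height function. Its normalization does not involve $\mu$.

Describing asymmetry level by level is an established idea; see Critchley and Jones (2008). The separation in (2) also underlies the transformation-of-scale families of Jones and Pewsey (2012) and Jones (2014). Here both of its components are unknown functions.

## 3 | REGRESSION WITH UNKNOWN SHAPE

Let $(X_i,\Phi_i)$, $i=1,\dots,n$, be i.i.d., with $X_i\in[0,1]^d$. Circular covariates are cut open, so the modal direction may wind around the circle. Write $z$ for $k$ given coordinates of $x$, where $0\le k\le d$, and $Z_i$ for those of $X_i$. The conditional density of $\Phi$ given $X=x$ is

$$
H_x\{\cos\rho_{\mu(x,\cdot)}(\phi)\},\qquad \mu(x,r)=m(x)+a(z,r),\qquad a(z,0)=0. \tag{3}
$$

The modal direction $m$, the asymmetry $a$ and the heights $H_x$ are all unknown. When $k=0$ the asymmetry is common to all $x$, and a "cube in $z$" means a single point of volume one. When $k=d$ the additive form of $\mu$ is no restriction.

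Let $C^t$ be the Hölder space of functions with $\lceil t\rceil-1$ bounded derivatives, the last being Hölder with exponent $t-\lceil t\rceil+1$. Fix $M>0$, $s\ge1$ and $\gamma\ge\beta>0$. Let $\mathcal M$ be the ball of radius $M$ in $C^\beta([0,1]^d)$. Let $\mathcal A$ consist of the functions $a$ that vanish at $r=0$, are $\lambda$-Lipschitz in $r$, and satisfy

$$
\sup_r\|a(\cdot,r)\|_{C^\gamma}\le M,\qquad \sup_z\|a(z,\cdot)\|_{C^s}\le M.
$$

Errors are measured by $\|\hat m-m\|^2=\int|\hat m-m|_\circ^2\,dx$. An *$\epsilon$-net* is a maximal $\epsilon$-separated subset in the supremum norm.

### 3.1 | A loss for nested arcs

For a curve $\nu$ and $0<b\le\pi$, define

$$
\ell_b(\nu;\phi)=1-\cos\min\{\rho_\nu(\phi),b\}=\int_0^b\mathbb 1\{|\phi-\nu(r)|_\circ>r\}\sin r\,dr. \tag{4}
$$

For constant $\nu$ and $b=\pi$, this is the usual cosine loss. The indicator is the loss for a modal interval of fixed length (Chernoff, 1964; Brehmer & Gneiting, 2021). Integrating it along nested arcs makes it Lipschitz in $\nu$.

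### 3.2 | A two-step estimator

Given $\epsilon>0$, put $b=\epsilon^{1/s}$ and divide $[0,1]^k$ into the fewest congruent cubes $Q$ of side at most $\epsilon^{1/\gamma}$. Let $\mathcal P(Q,b)$ be the set of polynomials of degree less than $\gamma$ in $z$ and less than $s$ in $r$, with $|P|\le1$ and $|\partial_rP|\le\lambda'$ on $Q\times[0,b]$. Split the sample into halves.

**Step 1.** On the first half, minimize $\sum_i\ell_\pi\{\nu(X_i,\cdot);\Phi_i\}$ over an $\epsilon$-net of $\mathcal M+\mathcal A$. Call the minimizer $\tilde\mu$, and put $\tilde m(x)=4\int_{1/4}^{1/2}\tilde\mu(x,r)\,dr$.

**Step 2.** On the second half, for each $Q$, minimize
$$
\sum_{i:Z_i\in Q}\ell_b\{P(Z_i,\cdot);\Phi_i-\tilde m(X_i)\}
$$
over an $\epsilon$-net of $\mathcal P(Q,b)$. With $\hat P$ the minimizer, put $\hat\mu(x,r)=\tilde m(x)+\hat P(z,r)$ and $\hat m(x)=\hat\mu(x,0)$.

Step 1 uses wide arcs to estimate $m+\bar a$, where $\bar a(z)=4\int_{1/4}^{1/2}a(z,r)\,dr$. Step 2 pools the residuals and uses short arcs to remove $\bar a$.

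### 3.3 | Choosing among structural assumptions

Suppose that finitely many two-step estimators $\hat\mu_j$, with radii $b_j$, have been computed from two thirds of the sample. Say that $j$ *beats* $i$ if, on the remaining third, the total loss $\ell_{\min(b_i,b_j)}$ of $\hat\mu_j$ is no larger than that of $\hat\mu_i$. Put

$$
v_j=C_0\Big(\frac{\log n}{nb_j^3}\Big)^{1/2},\qquad
G_i=\max\Big\{v_i,\ \max_{j\text{ beats }i}\big(\|\hat m_i-\hat m_j\|-v_j\big)\Big\}.
$$

Let $\hat m_{\rm ad}$ be the candidate with the smallest $G_i$. This rule combines ideas of Birgé (2006) and Goldenshluger and Lepski (2011).

### 3.4 | An efficient local estimator

Fix an interior point $x_0$, a degree $\mathfrak p\ge\lceil\beta\rceil-1$, a continuous probability density $L$ supported in $[-1,1]^d$, and a bandwidth $h\asymp n^{-1/(2\beta+d)}$. For this estimator, put

$$
\epsilon=n^{-\beta/(2\beta+d)},\qquad \eta=\epsilon/\log n,\qquad b=\eta^{1/s},\qquad U=x_0+[-h,h]^d.
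$$

Let $V$ be the box centered at $x_0$ with sides $\max(2h,\eta^{1/\gamma})$ in the coordinates $z$ and $1/\log n$ in the others. Divide its projection on $z$ into the fewest congruent cubes $Q$ of side at most $\eta^{1/\gamma}$, and put $V_Q=\{x\in V:z\in Q\}$. Split one half of the sample into three equal parts.

**E1 (pilot).** Apply Step 1 on the first part, with observations and functions restricted to $V$.

**E2 (asymmetry).** Make two fits from the observations of the second part in each $V_Q$. Step 2, with $\eta$ in place of $\epsilon$, gives $\hat P$. Next, let $\hat\nu$ minimize $\sum_i\ell_\pi\{\nu(Z_i,\cdot);\Phi_i-\tilde m(X_i)\}$ over an $\eta$-net of the functions $p(z)+a(z,r)-\bar a(z)$ on $Q\times[0,\pi]$. Here $a$ ranges over $\mathcal A$, and $p$ over polynomials of degree less than $\gamma$ with $|p|\le1/4$. Put $\hat a(z,r)=\hat\nu(z,r)-\hat P(z,0)$.

**E3 (score).** Let $\hat F$ be a kernel density estimate from the values $\rho_{\tilde\mu(X_i,\cdot)}(\Phi_i)$ of the second part with $X_i\in V$. Use a smooth, nonnegative, compactly supported kernel and bandwidth $1/\log n$. Let $\hat\Gamma(r)$ be $-\hat F'(r)/\hat F(r)$, with $0/0=0$, truncated to $[0,\kappa^{-2}\sin r]$; the constant $\kappa$ is defined in Section 4.1. Put

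$$
\hat\psi_z(u)=\hat\Gamma\{\rho_{\hat a(z,\cdot)}(u)\}\,\rho'_{\hat a(z,\cdot)}(u),\qquad
\hat I=\int_0^\pi\frac{\hat\Gamma^2(r)\hat F(r)}{1-\{\partial_r\hat a(z_0,r)\}^2}\,dr.
$$

**E4 (starting value).** On the third part, let $\tilde P$ minimize $\sum_{i:X_i\in U}\ell_\pi\{P(X_i)+\hat a(Z_i,\cdot);\Phi_i\}$. The minimum is over an $\epsilon$-net of the polynomials on $U$ of degree at most $\mathfrak p$, with $|P(x_0)|\le\pi$ and oscillation at most $1/2$.

**E5 (scoring step).** Let $W_i$ be the local polynomial weights at $x_0$ for the other half of the sample, with degree $\mathfrak p$, kernel $L$ and bandwidth $h$. Compute

$$
\tilde P(x_0)+\hat I^{-1}\sum_iW_i\,\hat\psi_{Z_i}\{\Phi_i-\tilde P(X_i)\}. \tag{5}
$$

Finally, exchange the halves, as in Schick (1986). Let $\check m(x_0)$ be the midpoint of the shorter arc between the two results.

## 4 | THEORETICAL RESULTS

### 4.1 | Conditions for the rates

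Fix $0<\kappa\le1/(4\pi)$.

**A1.** $X$ has a density $q$ with $\kappa\le q\le1/\kappa$.

**A2.** $H_x(y)$ is jointly measurable and Lipschitz in $y$. For every $x$, $H_x\ge\kappa$, and $\kappa\le H_x'\le1/\kappa$ almost everywhere.

**A3.** $m\in\mathcal M$ and $a\in\mathcal A$, where $s\ge1$ and $\gamma\ge\beta$.

Let $\mathcal C(\beta,k,\gamma,s)$ be the class of laws (3) satisfying (A1)–(A3). Condition (A2) says that the density behaves quadratically at its mode and antimode, and has no flat part in between. It allows the concentration, and the base density itself, to be discontinuous in $x$ everywhere.

### 4.2 | Conditions for efficiency

Let $\omega$ be a bounded nondecreasing function with $\omega(0+)=0$. The estimators do not use it.

**B1.** $|q(x)-q(x_0)|\le\omega(|x-x_0|)$.

**B2.** Each $H_x$ is continuously differentiable, and $|H_x'(y)-H_{x_0}'(y')|\le\omega(|x-x_0|+|y-y'|)$.

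### 4.3 | Main results

For curves $\nu$ and $\mu$, define

$$
D_b^2(\nu,\mu)=\int_0^b|\nu(r)-\mu(r)|_\circ^2\,\sin^2r\,dr.
$$

The first result shows that (4) behaves like a least squares criterion for this distance, even far from the truth.

**Proposition 1.** *Let $\mu$ be a curve and $g=H(\cos\rho_\mu)$ a density, with $H$ as in (A2). There are $c,C>0$, depending only on $\kappa$ and $\lambda$, such that for every curve $\nu$ and every $b\in(0,\pi]$,*

$$
cD_b^2(\nu,\mu)\le\int\{\ell_b(\nu;\phi)-\ell_b(\mu;\phi)\}g(\phi)\,d\phi\le CD_b^2(\nu,\mu), \tag{6}
$$
$$
\int\{\ell_b(\nu;\phi)-\ell_b(\mu;\phi)\}^2\,d\phi\le CD_b^2(\nu,\mu). \tag{7}
$$

Now put

$$
\tau=\frac3s+\frac k\gamma,\qquad \epsilon_n=n^{-1/(2+\max\{d/\beta,\ \tau\})}.
$$

**Theorem 1.** *Let $s\ge1$ and $\gamma\ge\beta>0$. Then, with the infimum taken over all estimators,*

$$
\inf_{\hat m}\ \sup_{\mathcal C(\beta,k,\gamma,s)}\mathbb E\|\hat m-m\|^2\asymp\epsilon_n^2.
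$$

*The two-step estimator with $\epsilon=\epsilon_n$ attains this rate. The lower bound holds even with a known height function that does not depend on $x$. In particular, the ordinary regression rate $n^{-\beta/(2\beta+d)}$ is attainable if and only if $\tau\le d/\beta$.*

*Remark 1.* The weight $\sin^2r$ is proportional to the density of the distance from a pole on the three-dimensional sphere, and the modal direction is the value of $\mu$ at that pole. Locating a mode thus costs three dimensions of smoothness $s$. These combine with the $k$ dimensions on which the asymmetry depends, and with no others. For $k=d$ and $\beta=\gamma=s=2$ the rate is the familiar $n^{-2/(d+7)}$, here obtained without a smooth joint density.

It is not necessary to commit to one description of the asymmetry in advance.

**Theorem 2.** *Fix a finite list of classes $\mathcal C(\beta,k,\gamma,s)$, possibly with different choices of the coordinates $z$. For each, form a candidate with $\epsilon=\max\{\epsilon_n,(\log n/n)^{s/(2s+3)}\}$. If $C_0$ is large enough, then for every class in the list,*

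$$
\sup_{\mathcal C(\beta,k,\gamma,s)}\mathbb E\|\hat m_{\rm ad}-m\|^2\le C\big\{\epsilon_n^2+(\log n/n)^{2s/(2s+3)}\big\}.
$$

*This is the minimax rate, except for a logarithmic factor when $k=0$ and $s\le3\beta/d$.*

To state the efficiency result, let $g_x$ be the conditional density of $\Phi-m(x)$. Put $\psi_x=-g_x'/g_x$ and $I=\int\psi_{x_0}^2g_{x_0}$. Let $L^*$ be the equivalent kernel of local polynomial fitting of degree $\mathfrak p$, and let $B_h=\int L^*(v)\{m(x_0+hv)-m(x_0)\}\,dv$. Define

$$
m_n^*=m(x_0)+B_h+\frac1{nh^dq(x_0)I}\sum_{i=1}^nL^*\Big(\frac{X_i-x_0}h\Big)\psi_{X_i}\{\Phi_i-m(X_i)\}. \tag{8}
$$

This is the usual first-order expansion of a local likelihood estimator (Fan et al., 1995), for an oracle that knows every $g_x$.

**Theorem 3.** *Let $s>1$, $\gamma\ge\beta>0$ and $h\asymp n^{-1/(2\beta+d)}$. Consider the laws in $\mathcal C(\beta,k,\gamma,s)$ that satisfy (B1) and (B2).*

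*(a) If $\tau<d/\beta$, then, uniformly over these laws,*

$$
|\check m(x_0)-m_n^*|_\circ=o_P\{(nh^d)^{-1/2}\} \tag{9}
$$

*and $\hat I-I=o_P(1)$. Consequently, with the difference taken in $(-\pi,\pi]$,*

$$
\Big\{\frac{nh^dq(x_0)\hat I}{\int L^{*2}}\Big\}^{1/2}\{\check m(x_0)-m(x_0)-B_h\}\xrightarrow{D}N(0,1).
$$

*(b) If $\tau\ge d/\beta$, no estimator satisfies (9) uniformly over these laws.*

*Remark 2.* Take $d=\mathfrak p=1$, a symmetric kernel and a continuous $m''$. The leading bias is then $h^2m''(x_0)\int v^2L/2$, and the variance is $\int L^2/\{nhq(x_0)I\}$. These are the expressions in Corollary 1 of Ameijeiras-Alonso and Gijbels (2026) for a linear covariate, when the link is the identity near $m(x_0)$.

## 5 | CONSEQUENCES FOR THE TWO-PIECE FAMILY

**Corollary 1.** *Let (A1) hold, and let the conditional density have the form (1), with $m\in C^\beta$ and a base density $f_x$ depending measurably on $x$. Suppose that, uniformly in $x$, both $f_x(v)$ and $-f_x'(v)/\sin v$ are bounded away from zero and infinity on $(0,\pi)$. Suppose also that $\max(|p_L|,|p_R|)\sup|w'|$ is bounded by a constant less than one. None of $f_x,w,p_L,p_R$ is known. For the statements about (9), assume in addition that $q$ is continuous and that $f_x'(v)/\sin v$ extends continuously to $[0,1]^d\times[0,\pi]$.*

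*(a) Let $p_L,p_R$ be constant and $w\in C^s$, with $s\ge1$. The rate $n^{-\beta/(2\beta+d)}$ is attained if $s\ge3\beta/d$, and (9) holds if $s>\max(1,3\beta/d)$. The lower bounds of Theorems 1 and 3(b) for $k=0$ already hold within this family.*

*(b) Let $w\in C^\infty$, and let $p_L,p_R$ be $C^\gamma$ functions of $z$, with $\gamma\ge\beta$ and $k/\gamma<d/\beta$. Then the rate $n^{-\beta/(2\beta+d)}$ is attained and (9) holds.*

The von Mises, wrapped Cauchy and cardioid bases satisfy the bounds when the concentration stays in a compact subset of the interior of its range. Part (b) covers the generalized Batschelet model, where $w=\sin$, with covariate-dependent peakedness bounded away from $\pm1$. Table 1 summarizes the case of one covariate.

**TABLE 1** Results for $d=1$ and $\beta=2$. The last column assumes $s>1$, (B1) and (B2).

| Asymmetry | Minimax rate | Oracle expansion (9) |
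|---|---|---|
| Common, $s>6$ | $n^{-2/5}$ | Attainable |
| Common, $s=6$ | $n^{-2/5}$ | Not attainable |
| Common, $1\le s<6$ | $n^{-s/(2s+3)}$ | Not attainable |
| Varying, $3/s+1/\gamma<1/2$ | $n^{-2/5}$ | Attainable |
| Varying, $s=\gamma=2$ | $n^{-1/4}$ | Not attainable |

## 6 | DISCUSSION

Within the classes studied here, the accuracy of the two-piece local likelihood estimator does not depend on its parametric form. It is enough that the asymmetry be simpler than the modal direction, in the sense that $3/s+k/\gamma<d/\beta$. This comparison becomes easier to meet as covariates are added. For a common asymmetry and $\beta=2$, the threshold falls from $s=6$ with one covariate to $s=3$ with two, such as altitude and wind direction.

The results have several limits. The estimators minimize over finite nets and use the constants of the class. They show what is statistically attainable, and a fast implementation remains to be developed. We have not determined the minimax rate for $\gamma<\beta$, nor shown that the logarithm in Theorem 2 is necessary. Theorem 3 is pointwise and does not give simultaneous bands. Flat-topped densities and vanishing concentration are excluded.

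## REFERENCES

Alonso-Pena, M., & Crujeiras, R. M. (2020). Nonparametric multimodal regression for circular data. arXiv:2012.09915.

Alonso-Pena, M., & Crujeiras, R. M. (2023). Analyzing animal escape data with circular nonparametric multimodal regression. *The Annals of Applied Statistics*, 17, 130–152.

Ameijeiras-Alonso, J., & Gijbels, I. (2026). Semiparametric regression for circular response with application in ecology. *Scandinavian Journal of Statistics*, 53, 54–101.

Ameijeiras-Alonso, J., Gijbels, I., & Verhasselt, A. (2022). On a family of two-piece circular distributions. *Computational Statistics & Data Analysis*, 168, 107403.

Bickel, P. J. (1982). On adaptive estimation. *The Annals of Statistics*, 10, 647–671.

Birgé, L. (2006). Model selection via testing: An alternative to (penalized) maximum likelihood estimators. *Annales de l'Institut Henri Poincaré B*, 42, 273–325.

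Brehmer, J. R., & Gneiting, T. (2021). Scoring interval forecasts: Equal-tailed, shortest, and modal interval. *Bernoulli*, 27, 1993–2010.

Chen, Y.-C., Genovese, C. R., Tibshirani, R. J., & Wasserman, L. (2016). Nonparametric modal regression. *The Annals of Statistics*, 44, 489–514.

Chernoff, H. (1964). Estimation of the mode. *Annals of the Institute of Statistical Mathematics*, 16, 31–41.

Critchley, F., & Jones, M. C. (2008). Asymmetry and gradient asymmetry functions: Density-based skewness and kurtosis. *Scandinavian Journal of Statistics*, 35, 415–437.

Fan, J., Heckman, N. E., & Wand, M. P. (1995). Local polynomial kernel regression for generalized linear models and quasi-likelihood functions. *Journal of the American Statistical Association*, 90, 141–150.

Goldenshluger, A., & Lepski, O. (2011). Bandwidth selection in kernel density estimation: Oracle inequalities and adaptive minimax optimality. *The Annals of Statistics*, 39, 1608–1632.

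Jones, M. C. (2014). Generating distributions by transformation of scale. *Statistica Sinica*, 24, 749–771.

Jones, M. C., & Pewsey, A. (2012). Inverse Batschelet distributions for circular data. *Biometrics*, 68, 183–193.

Lee, M.-J. (1993). Quadratic mode regression. *Journal of Econometrics*, 57, 1–19.

Linton, O., & Xiao, Z. (2007). A nonparametric regression estimator that adapts to error distribution of unknown form. *Econometric Theory*, 23, 371–413.

Nguyen, T. D., Pham Ngoc, T. M., & Rivoirard, V. (2023). Adaptive warped kernel estimation for nonparametric regression with circular responses. *Electronic Journal of Statistics*, 17. arXiv:2204.02726.

Romano, J. P. (1988). On weak convergence and optimality of kernel density estimates of the mode. *The Annals of Statistics*, 16, 629–647.

Schick, A. (1986). On asymptotically efficient estimation in semiparametric models. *The Annals of Statistics*, 14, 1139–1151.

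Stone, C. J. (1975). Adaptive maximum likelihood estimators of a location parameter. *The Annals of Statistics*, 3, 267–284.

Tsybakov, A. B. (2009). *Introduction to nonparametric estimation*. Springer.

van der Vaart, A. W., & Wellner, J. A. (1996). *Weak convergence and empirical processes*. Springer.

Yao, W., Lindsay, B. G., & Li, R. (2012). Local modal regression. *Journal of Nonparametric Statistics*, 24, 647–663.

## APPENDIX A. AUXILIARY RESULTS

Throughout the proofs, $n$ is large. The positive constants $c,C$ depend only on the class and on the fixed tuning choices. Under (A2), the conditional densities are uniformly bounded. We use four elementary facts.

**(F1) Unwrapping.** If a real function $t$ has oscillation at most one, there is an integer $j$ with $|t-2\pi j|\le2|t|_\circ$ everywhere. Indeed, choose $j$ so that $|t-2\pi j|\le\pi+1$ everywhere, and note that $|y|\le2|y|_\circ$ for $|y|\le\pi+1$.

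**(F2) Polynomials.** All norms on a space of polynomials of bounded degree are equivalent. By scaling, for $b\le1$,
$$
\int_Q\int_0^bP^2\sin^2r\,dr\,dz\ge c|Q|b^3\sup_{Q\times[0,b]}P^2 .
$$
In such a space, a ball of radius $R\ge\epsilon$ contains at most $(CR/\epsilon)^C$ points of an $\epsilon$-separated set.

**(F3) Approximation.** Let $Q$ have side at most $\epsilon^{1/\gamma}$, let $b=\epsilon^{1/s}$, and let $\epsilon$ be small. For $a\in\mathcal A$, there is $P^*\in\mathcal P(Q,b)$ with $|P^*|\le3/4$ and $|a-\bar a-P^*|\le C\epsilon$ on $Q\times[0,b]$.

To see this, let $\Pi$ be polynomial interpolation in $z$, rescaled to $Q$ and hence bounded in the supremum norm. Let $\mathcal T$ be Taylor expansion in $r$. Take $P^*=\Pi\mathcal T(a-\bar a)$ and use $\mathrm{Id}-\Pi\mathcal T=(\mathrm{Id}-\Pi)+\Pi(\mathrm{Id}-\mathcal T)$. The bound on $|P^*|$ follows from $|a-\bar a|\le1/2$ for $r\le1/2$. If $s=1$, then $\partial_rP^*=0$. If $s>1$, Markov's inequality for the polynomial $r\mapsto P^*-\mathcal T(a-\bar a)$ gives $|\partial_rP^*|\le\lambda+C\epsilon/b\le\lambda'$.

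**(F4) Entropy.** Applying the same approximation on each $r$-interval of length $b$ shows that an $\epsilon$-net of $\mathcal A$ on $Q\times[0,\pi]$ has log-cardinality at most $Cb^{-1}\log(1/\epsilon)$.

On a box $V$ with sides at least $c\epsilon^{1/\beta}$, an $\epsilon$-net of $\mathcal M$ has log-cardinality at most $C\{|V|\epsilon^{-d/\beta}+\log(1/\epsilon)\}$. This is the Kolmogorov–Tikhomirov argument (van der Vaart & Wellner, 1996, proof of Theorem 2.7.1). One discretizes the Taylor coefficients along a chain of adjacent cells with sides of order $\epsilon^{1/\beta}$. There are $\epsilon^{-C}$ choices in the first cell, and boundedly many in each later cell.

The next lemma is a standard peeling bound.

**Lemma A1.** *Let $Y_1,\dots,Y_N$ be i.i.d. Let $\{f_\nu\}$ be a finite family of functions bounded by 2, with associated numbers $d_\nu\ge0$, and let $\sigma>0$. Suppose that $N\sigma^2\ge c$, that $\min_\nu d_\nu\le C\sigma$, and that*
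$$
cd_\nu^2-C\sigma^2\le\mathbb Ef_\nu\le C(d_\nu^2+\sigma^2),\qquad \mathbb Ef_\nu^2\le Cd_\nu^2,
$$
$$
\#\{\nu:d_\nu\le j\sigma\}\le\exp(CjN\sigma^2),\qquad j=1,2,\dots
$$
*Then any minimizer $\hat\nu$ of $\sum_if_\nu(Y_i)$ satisfies $\mathbb Ed_{\hat\nu}^2\le C'\sigma^2$, with $C'$ depending only on $c$ and $C$.*

*Proof.* Let $\nu_0$ minimize $d_\nu$. Suppose that $j\sigma<d_\nu\le(j+1)\sigma$, with $j$ above a large constant. Then $f_\nu-f_{\nu_0}$ is bounded, with mean at least $c_1j^2\sigma^2$ and variance at most $C_1j^2\sigma^2$. By Bernstein's inequality, its sample sum is nonpositive with probability at most $\exp(-c_2j^2N\sigma^2)$. A union bound gives $\Pr\{j\sigma<d_{\hat\nu}\le(j+1)\sigma\}\le\exp(-c_3j^2)$. Summing over $j$ completes the proof. ∎

In every application, $f_\nu$ is the loss of a candidate minus that of a target, multiplied by the indicator of the covariate region in use.

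## APPENDIX B. PROOFS OF THE THEORETICAL RESULTS

### B1 | Proof of Proposition 1

Let $A_r=\{\rho_\mu\le r\}$ and $\Delta(r,y)=\int_{A_r}g-\int_{A_r+y}g$. We first prove that

$$
\Delta(r,y)\asymp|y|_\circ^2\sin r. \tag{10}
$$

Put $t=|y|_\circ$, and let $S$ be the symmetric difference of the two arcs. The arcs have equal length, and $g-H(\cos r)$ is nonnegative on $A_r$ and negative outside it. Hence
$$
\Delta(r,y)=\int_S|g-H(\cos r)|\asymp\int_S|\cos\rho_\mu-\cos r|.
$$
Replacing $\mu$ by $\pi+\mu(\pi-\cdot)$ replaces $\rho_\mu$ by $\pi-\rho_\mu$, and the arcs by their complements. We may therefore assume $r\le\pi/2$. By reflection, we may take $y=t$.

The set $S$ has length $2l$, where $l=\min(t,2r)$. On $S$ we have $|\Lambda_\mu(r)|\le t$, so $|\rho_\mu-r|\le Ct$ and the integrand is at most $Ct(r+t)$.

Conversely, $(A_r+t)\setminus A_r$ is the arc $\mu(r)+(r+t-l,\,r+t)$, up to endpoints. Since $r\le\pi/2$ and $t\le\pi$, its middle half lies at distance at least $t/4$ from $A_r$. There $\rho_\mu\ge r+t/8$, and the integrand is at least $2\sin(r+t/16)\sin(t/16)\ge ct(r+t)$.

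As $l(r+t)\asymp rt$, this proves (10). By (4), the integral in (6) equals $\int_0^b\Delta\{r,\nu(r)-\mu(r)\}\sin r\,dr$, and (6) follows.

For (7), put $t(r)=|\nu(r)-\mu(r)|_\circ$. Let $S_r$ be the symmetric difference of $\{\rho_\nu\le r\}$ and $A_r$, so that $|S_r|\le2t(r)$. For fixed $\phi$, the radii with $\phi\in S_r$ form the interval between $\rho_\nu(\phi)$ and $\rho_\mu(\phi)$. At each such radius $\Lambda_\nu$ and $\Lambda_\mu$ have opposite signs, so
$$
(1-\lambda')|\rho_\nu(\phi)-\rho_\mu(\phi)|\le|\Lambda_\nu(r)-\Lambda_\mu(r)|\le t(r).
$$
The Cauchy–Schwarz inequality now gives
$$
\{\ell_b(\nu;\phi)-\ell_b(\mu;\phi)\}^2\le C\int_0^b\mathbb 1\{\phi\in S_r\}\,t(r)\sin^2r\,dr.
$$
Integrating over $\phi$ proves (7). ∎

### B2 | Proof of Theorem 1

**Upper bound.** We show that, for any sequence $\epsilon\ge\epsilon_n$ tending to zero,

$$
\mathbb E\int\sup_{r\le b}|\hat\mu(x,r)-\mu(x,r)|_\circ^2\,dx\le C\epsilon^2. \tag{11}
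$$

The condition on $\epsilon$ means that $n\epsilon^2\ge\max(\epsilon^{-d/\beta},\epsilon^{-\tau})$. By (F4), the net in Step 1 has log-cardinality at most $Cn\epsilon^2$. Proposition 1 and Lemma A1, with $\sigma=\epsilon$, give $\mathbb E\int D_\pi^2(\tilde\mu,\mu)\,dx\le C\epsilon^2$.

Let $\delta(x)\in(-\pi,\pi]$ represent $m(x)+\bar a(z)-\tilde m(x)$. The function $\mu-\tilde\mu$ oscillates by at most $1/2$ for $r\in[1/4,1/2]$. By (F1) and Jensen's inequality,

$$
\delta^2(x)\le CD_\pi^2\{\tilde\mu(x,\cdot),\mu(x,\cdot)\}. \tag{12}
$$

Condition on Step 1 and fix $Q$. Put
$$
d_P^2=\int_{z\in Q}D_b^2(\tilde m+P,\mu)\,dx,\qquad \sigma_0^2=|Q|b^3\epsilon^2,\qquad \sigma^2=\sigma_0^2+b^3\int_{z\in Q}\delta^2\,dx.
$$
Then $n\sigma_0^2\ge c$. Modulo $2\pi$, we have $\mu-\tilde m=a-\bar a+\delta$. Hence $d_P\le C\sigma$ for the polynomial $P^*$ of (F3), and also for its nearest net point. Since $|P-P^*|\le2<\pi$, (F2) gives

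$$
d_P\ge c(|Q|b^3)^{1/2}\sup|P-P^*|-C\sigma. \tag{13}
$$

The number of net points with $d_P\le j\sigma$ is therefore at most
$$
(Cj\sigma/\sigma_0)^C\le\exp(Cj\sigma^2/\sigma_0^2)\le\exp(Cjn\sigma^2).
$$
Proposition 1, Lemma A1 and (13) yield, conditionally on Step 1,
$$
|Q|\,\mathbb E\sup|\hat P-P^*|^2\le C\Big(|Q|\epsilon^2+\int_{z\in Q}\delta^2\,dx\Big).
$$
Summing over $Q$ and using (12) proves (11).

**Lower bound.** Take a uniform design and the cardioid heights $H_x(y)=(1+y/2)/(2\pi)$. Bound the Kullback–Leibler divergence by the chi-squared divergence and use (7). For samples of size $n$ with surfaces $\mu$ and $\nu$, this gives

$$
\mathrm{KL}\le Cn\int D_\pi^2(\mu,\nu)\,dx. \tag{14}
$$

We use two families, indexed by binary vectors $(\iota_j)$. In both, $m=c_0\epsilon\sum_j\iota_j\varphi_j$, where $c_0$ is a small constant and the $\varphi_j$ are copies of one smooth bump, rescaled to the cubes of a partition.

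In the first family, $\epsilon=n^{-1/(2+d/\beta)}$ and $a=0$. The cubes partition $[0,1]^d$ and have side of order $\epsilon^{1/\beta}$. Neighboring vectors have divergence at most $Cn\epsilon^{2+d/\beta}=C$.

In the second family, $\epsilon=n^{-1/(2+\tau)}$. The cubes partition $[0,1]^k$ and have side of order $\epsilon^{1/\gamma}$; if $k=0$, there is one bump, equal to 1. Since $\gamma\ge\beta$, we have $m\in\mathcal M$. Let $\chi$ be smooth, equal to 1 on $[0,1/2]$ and to 0 on $[1,\infty)$. With $b=\epsilon^{1/s}$, take

$$
\mu(x,r)=m(x)\,\chi(b^{-1}\sin r). \tag{15}
$$

The Hölder norms of $a=\mu-m$, and its Lipschitz constant in $r$, are $O(c_0)$. Thus $a\in\mathcal A$. Neighboring surfaces differ only on one cube and where $\sin r\le b$. Their divergence is at most $Cn\epsilon^{2+k/\gamma}b^3=C$.

By Assouad's lemma (Tsybakov, 2009, Theorem 2.12), bounded divergence between neighbors forces every estimator to misclassify, in expectation, a fixed fraction of the coordinates for some vector. Classify each coordinate by the option nearer to $\hat m$ on its cube. Each error costs at least $c\epsilon^2$ times the volume of the cube. Both families thus give a risk of at least $c\epsilon^2$. ∎

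### B3 | Proof of Theorem 2

Condition on the candidates, and put $e_i^2=\int\sup_{r\le b_i}|\hat\mu_i-\mu|_\circ^2\,dx$. For a pair $(i,j)$, write $b=\min(b_i,b_j)$ and $d_l^2=\int D_b^2(\hat\mu_l,\mu)\,dx$ for $l=i,j$. Then $d_i^2\le b^3e_i^2$.

Suppose that $d_j^2>C(d_i^2+\log n/n)$, with $C$ large. By Proposition 1 and Bernstein's inequality, $j$ beats $i$ with probability at most $1/n$. Outside an event of probability $O(1/n)$, this happens for no pair.

For fixed $x$, the difference $\hat\mu_i-\hat\mu_j$ is a polynomial on $[0,b]$ with oscillation at most $2b$. By (F1) and (F2), $\|\hat m_i-\hat m_j\|\le Cb^{-3/2}(d_i+d_j)$. So, outside the exceptional event and for large $C_0$,
$$
\|\hat m_i-\hat m_j\|\le Ce_i+\max(v_i,v_j)\qquad\text{whenever $j$ beats $i$}.
$$
It follows that $G_i\le Ce_i+v_i$ for every $i$.

In every pair, one candidate beats the other, so $\|\hat m_i-\hat m_j\|\le G_i+G_j$. Hence $\|\hat m_{\rm ad}-m\|\le2G_i+e_i$ for every $i$. Take the candidate built for the class under consideration. It has $v_i\le C_0\epsilon$, and $\mathbb Ee_i^2\le C\epsilon^2$ by (11). The exceptional event contributes $O(1/n)$ to the risk. ∎

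### B4 | Proof of Theorem 3(a)

The law may depend on $n$. All bounds below depend on it only through the class constants and $\omega$, which gives uniformity.

Put $u_x^\pm(r)=a(z,r)\pm r$. Then
$$
g_x'\{u_x^\pm(r)\}=-\frac{H_x'(\cos r)\sin r}{\partial_ra(z,r)\pm1}.
$$
Since $s>1$, interpolation between the supremum and $C^s$ norms shows that $\partial_ra$ is equicontinuous in $(z,r)$ over $\mathcal A$. There is therefore a bounded nondecreasing $\omega_1$, with $\omega_1(0+)=0$, such that

$$
\big|g_x'\{u_x^\pm(r)+y\}-g_{x_0}'\{u_{x_0}^\pm(r)\}\big|\le C|y|+\omega_1(|x-x_0|+|y|)\sin r. \tag{16}
$$

Indeed, if the shift by $y$ crosses the mode or the antimode, both derivatives are $O(|y|)$. Otherwise the sign $\pm$ is unchanged, the radius changes by $O(|y|)$, and (B2) applies.

**The pilot.** Because $\tau<d/\beta$ and $s>1$, both $n|V_Q|b^3\eta^2$ and $b/\epsilon$ exceed a positive power of $n$. By (F4), the net in E1 has log-cardinality at most $Cn|V|\epsilon^2$. Lemma A1 gives

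$$
\mathbb E\int_VD_\pi^2(\tilde\mu,\mu)\,dx\le C|V|\epsilon^2. \tag{17}
$$

Let $\mathbb E_Q$ denote averaging over $X$ given $X\in V_Q$. Define $\delta$ as in Section B2, and put $\epsilon_Q^2=\mathbb E_Q\delta^2$. By (12) and (17), the mean of $\epsilon_Q^2$ over the cubes is $O_P(\epsilon^2)$. Since $\gamma\ge\beta$, there are at most $(\log n)^C$ cubes. We may thus condition on the first part and assume that $\max_Q\epsilon_Q\le\epsilon(\log n)^C$.

**The asymmetry.** The pilot has an error of order $\epsilon$, but we need $\hat a$ to have an error of smaller order. The reason it does is that, to first order, the pilot error shifts both fits in E2 by the same amount.

Fix $Q$. Let $\theta(z)$ be the least squares projection of $\delta$, under $\mathbb E_Q$, on the polynomials in $z$ of degree less than $\gamma$. Put
$$
\delta_0=\delta-\theta,\qquad \mu^*=a-\bar a+\theta.
$$
Then $\sup|\theta|\le C\epsilon_Q$ and $\mathbb E_Q\delta_0^2\le\epsilon_Q^2$. Given $X=x$, the residual $\Phi-\tilde m(X)$ has midpoint curve $\mu^*+\delta_0(x)$.

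We treat the two fits together, writing $B=b$ for $\hat P$ and $B=\pi$ for $\hat\nu$. Each net contains a point within $C\eta$ of $\mu^*$. For a candidate $\nu$, put
$$
t=\nu-\mu^*,\qquad T(r)=\eta+\{\mathbb E_Q|t(Z,r)|_\circ^2\}^{1/2},\qquad \|T\|_B^2=\int_0^BT^2\sin^2r\,dr.
$$
The function $T$ is 2-Lipschitz.

For each $r$, we may subtract a multiple of $2\pi$ from $t(\cdot,r)$ so that $|t|\le2|t|_\circ$. This holds because $|t|\le2$ when $B=b$, and by (F1) when $B=\pi$. Moreover, $t(\cdot,r)$ is within $C\eta$ of a polynomial of degree less than $\gamma$. Equivalence of norms and the definition of $\theta$ give

$$
\sup_{z\in Q}|t(z,r)|\le CT(r),\qquad |\mathbb E_Q(t\delta_0)|\le C\eta\epsilon_Q. \tag{18}
$$

Let $\Delta_x$ be the function in (10) for $g_x$. Given $X=x$, the expected loss of $\nu$ minus that of $\mu^*$ is
$$
\int_0^B\{\Delta_x(r,t-\delta_0)-\Delta_x(r,-\delta_0)\}\sin r\,dr=\int_0^B\{\Delta_x(r,t)+K_x(r)\}\sin r\,dr,
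$$
where
$$
K_x(r)=\int_0^t\!\!\int_0^{-\delta_0}\partial_y^2\Delta_x(r,y_1+y_2)\,dy_2\,dy_1.
$$
By (10), the integral of the first term is comparable to $D_B^2(\nu,\mu^*)$. It remains to bound $K_x$.

We have $\partial_y^2\Delta_x(r,y)=g_x'\{u_x^-(r)+y\}-g_x'\{u_x^+(r)+y\}$. Put $J(r)=\partial_y^2\Delta_{x_0}(r,0)$, which is $O(\sin r)$ and does not depend on $x$. By (16),
$$
|K_x+Jt\delta_0|\le C|t\delta_0|\big\{|t|+|\delta_0|+\omega_1(\operatorname{diam}V+|\delta_0|+|t|)\sin r\big\}.
$$
As $\omega_1$ is bounded, $\omega_1(y+|t|)\le\omega_1(y+\epsilon^{1/2})+C\epsilon^{-1/2}|t|$. Together with (18), this gives

$$
|\mathbb E_QK_X(r)|\le C\big(\eta\epsilon_Q\sin r+\epsilon_QT^2+\epsilon_Q\epsilon^{-1/2}T^2\sin r+B\zeta_QT\big), \tag{19}
$$

where
$$
\zeta_Q=\epsilon_Q^2/b+\mathbb E_Q\big\{|\delta_0|\,\omega_1(\operatorname{diam}V+|\delta_0|+\epsilon^{1/2})\big\}.
$$
By the Cauchy–Schwarz and Markov inequalities, $\zeta_Q\le o(1)\epsilon_Q$, uniformly in $Q$.

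To integrate the second term of (19), put $R=(\epsilon b)^{1/2}$. Since $T$ is Lipschitz, $\sup_{[0,R]}T^2\le C(R^{-3}\|T\|_B^2+R^2)$. The same holds on $[\pi-R,\pi]$ when $B=\pi$. Elsewhere $\sin r\ge cR$, so
$$
\int_0^BT^2\sin r\,dr\le C(\|T\|_B^2/R+R^4).
$$
Here $\epsilon_Q/R\to0$ and $\epsilon_QR^4\le b^3\eta^2$. Also, $\|T\|_B^2\le2\mathbb E_QD_B^2(\nu,\mu^*)+2B^3\eta^2$. For any fixed $c'>0$, (19) therefore yields
$$
\int_0^B|\mathbb E_QK_X|\sin r\,dr\le c'\,\mathbb E_QD_B^2(\nu,\mu^*)+C_{c'}B^3\xi_Q^2,\qquad \xi_Q^2=\eta^2+\eta\epsilon_Q+\zeta_Q^2.
$$

This bound and (7) verify the moment conditions of Lemma A1, with
$$
d_\nu^2=|V_Q|\,\mathbb E_QD_B^2(\nu,\mu^*),\qquad \sigma^2=|V_Q|B^3\xi_Q^2.
$$
The counting condition follows from (F4) for $B=\pi$, and as after (13) for $B=b$.

Now $a=\mu^*-\mu^*(z,0)$, so $\theta$ cancels. Applying (18) to $\hat\nu$, and (F2) and (F3) to $\hat P$, we obtain, conditionally on the first part,
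$$
\mathbb E\sup_{z\in Q}D_\pi^2(\hat a,a)\le C\xi_Q^2.
$$
The mean of $\xi_Q^2$ over the cubes is $o_P(\epsilon^2)$. Either there is only one cube, or the cubes partition the projection of $U$. In both cases,

$$
h^{-d}\int_UD_\pi^2(\hat a,a)\,dx=o_P(\epsilon^2),\qquad \sup_{x\in U}D_\pi(\hat a,a)=o_P(1). \tag{20}
$$

The functions $\hat a(z,\cdot)$ are bounded in $C^s$, and $|\hat a(z,0)|\le2$. Hence $\hat a-a$ and $\partial_r\hat a-\partial_ra$ tend to zero in probability, uniformly on $U\times[0,\pi]$.

**The score.** Given $X\in V$, the true radius $\rho_\mu(\Phi)$ has density $2\mathbb E\{H_X(\cos r)\mid X\in V\}$. By (B2) and normalization, this density and its derivative are uniformly within $o(1)$ of $F(r)=2H_{x_0}(\cos r)$ and $F'(r)$.

On $[0,\pi]$ we have $|r-r'|^2\le C|\cos r-\cos r'|$. By (7) and (17), the radii in E3 therefore have mean absolute error $O_P(\epsilon^{1/2})$. Replacing them by the true radii changes $\hat F$ and $\hat F'$ by $O_P\{\epsilon^{1/2}(\log n)^3\}$. Since $n|V|$ grows polynomially, $\hat F(r)$ and $\hat F'(r)$ are consistent at each $r\in(0,\pi)$.

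Put $\Gamma=-F'/F$, which lies in the truncation interval. Bounded convergence gives $\int(\hat\Gamma-\Gamma)^2=o_P(1)$ and $\int_0^\pi|\hat F-F|\le2\int_0^\pi(F-\hat F)_+=o_P(1)$.

At $u=\nu(r)\pm r$, we have $\rho_\nu'(u)=1/\{\nu'(r)\pm1\}$. Thus
$$
\psi_{x_0}=\Gamma(\rho_{a(z_0,\cdot)})\,\rho'_{a(z_0,\cdot)},\qquad I=\int_0^\pi\frac{\Gamma^2F}{1-\{\partial_ra(z_0,r)\}^2}\,dr\asymp1.
$$
Together with the convergence of $\hat a$ and $\partial_r\hat a$, these facts give

$$
\hat I-I=o_P(1),\qquad \sup_{x\in U}\int(\hat\psi_z-\psi_{x_0})^2=o_P(1). \tag{21}
$$

A change of variables on each side of the mode gives
$$
\int\hat\psi_zg_x=\int_0^\pi\hat\Gamma(r)\big[g_x\{\hat a(z,r)+r\}-g_x\{\hat a(z,r)-r\}\big]\,dr.
$$
The bracket vanishes when $\hat a$ is replaced by $a$, whatever $H_x$ is. Since $g_x$ is Lipschitz and $\hat\Gamma\le C\sin r$,

$$
\Big|\int\hat\psi_zg_x\Big|\le CD_\pi\{\hat a(z,\cdot),a(z,\cdot)\}. \tag{22}
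$$

**The scoring step.** Apply Lemma A1 to E4, with
$$
d_P^2=\int_UD_\pi^2(P+\hat a,\mu)\,dx,\qquad \sigma^2=h^d\epsilon^2+\int_UD_\pi^2(\hat a,a)\,dx.
$$
Note that $nh^d\epsilon^2\asymp1$. The Taylor polynomial $P_0$ of $m$, shifted by a multiple of $2\pi$, is admissible and has $d_{P_0}\le C\sigma$. By (F1) and (F2),
$$
d_P\ge ch^{d/2}\min_{|j|\le1}\sup_U|P-P_0-2\pi j|-C\sigma.
$$
This verifies the counting condition as before. With (20), we get $\sup_U|\tilde P-m|=O_P(\epsilon)$, after shifting $\tilde P$ by a multiple of $2\pi$.

Condition on the auxiliary half and on the covariates of the other half. Put $t_i=m(X_i)-\tilde P(X_i)$ and $\varepsilon_i=\Phi_i-m(X_i)$. By (B1), the local design matrix converges. With probability tending to one, the weights therefore reproduce polynomials of degree $\mathfrak p$. They vanish outside $U$, and uniformly on $U$,

$$
W_i=\frac{2}{nh^dq(x_0)}\Big\{L^*\Big(\frac{X_i-x_0}h\Big)+o_P(1)\Big\}. \tag{23}
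$$

In particular, $\sum|W_i|=O_P(1)$ and $\sum W_i^2=O_P(\epsilon^2)$.

By (16), (21) and (22), the conditional mean of $\hat\psi_{Z_i}(\varepsilon_i+t_i)$ is
$$
\int\hat\psi_{Z_i}(u)\,g_{X_i}(u-t_i)\,du=t_i\{I+o_P(1)\}+O\big[D_\pi\{\hat a(Z_i,\cdot),a(Z_i,\cdot)\}\big],
$$
uniformly for $X_i\in U$. By (20), the weighted sum of the last terms is $o_P(\epsilon)$.

By (16) and (21), the conditional variance of $\hat\psi_{Z_i}(\varepsilon_i+t_i)-\psi_{X_i}(\varepsilon_i)$ is $o_P(1)$, uniformly for $X_i\in U$. Also, $\psi_{X_i}(\varepsilon_i)$ has conditional mean zero. Hence (5) equals
$$
\sum_iW_i\{m(X_i)+I^{-1}\psi_{X_i}(\varepsilon_i)\}+o_P(\epsilon).
$$
The weights reproduce the Taylor polynomial of $m$, and the remainder is $O(\epsilon)$ on $U$. So (23) gives $\sum_iW_im(X_i)=m(x_0)+B_h+o_P(\epsilon)$. Using (23) in the score term and averaging the two halves proves (9). The summands in (8) are bounded, so the normal limit follows from Lindeberg's theorem. ∎

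### B5 | Proof of Theorem 3(b)

Take the uniform design and the cardioid heights, which satisfy (B1) and (B2). Put $\epsilon=n^{-\beta/(2\beta+d)}$ and $b=\epsilon^{1/s}$. Let $\mathbb P_0$ be the sample law with $\mu=0$. Let $\mathbb P_1$ have the surface (15), where $m$ is a single smooth bump in $z$, of width of order $\epsilon^{1/\gamma}$, equal to $c_0\epsilon$ on $U$. This is possible because $h\le C\epsilon^{1/\gamma}$.

By (14), $\mathrm{KL}(\mathbb P_1,\mathbb P_0)\le Cn\epsilon^{2+\tau}\le C$. For every event $E$ we have $\mathbb P_1(E)\log\{1/\mathbb P_0(E)\}\le\mathrm{KL}+\log2$. Hence $\mathbb P_1$ is contiguous to $\mathbb P_0$.

Let $m_{n,0}^*$ and $m_{n,1}^*$ be the two versions of (8). If an estimator satisfied (9) under both laws, contiguity would give $|m_{n,1}^*-m_{n,0}^*|_\circ=o_{\mathbb P_1}(\epsilon)$.

We now compute this difference directly. In both models $B_h=0$. Since $s>1$, the surface (15) and its derivative in $r$ tend to zero uniformly. The two scores, as functions of $\Phi$, therefore differ by $o(1)$ in $L^2$, and the two informations differ by $o(1)$. Under $\mathbb P_1$, the score of model 1 has conditional mean zero. By (7), the score of model 0 has conditional mean $O\{D_\pi(\mu,0)\}=O(\epsilon b^{3/2})$. Therefore $m_{n,1}^*-m_{n,0}^*=c_0\epsilon+o_{\mathbb P_1}(\epsilon)$, a contradiction. ∎

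### B6 | Proof of Corollary 1

Since $w(0)=w(\pi)=0$, the maps $u\mapsto u+p_Lw(u)$ and $u\mapsto u+p_Rw(u)$ are increasing bi-Lipschitz bijections of $[0,\pi]$. Let $u_L$ and $u_R$ be their inverses. The upper level sets of (1) are the arcs $m+[-u_L(v),u_R(v)]$. Hence
$$
r=\frac{u_R(v)+u_L(v)}2,\qquad a=\frac{u_R(v)-u_L(v)}2,\qquad
H_x'(\cos r)\propto\frac{-f_x'(v)}{\sin v}\,\frac{\sin v}{\sin r}\,\frac{dv}{dr}.
$$
The map $r\mapsto v$ is bi-Lipschitz and fixes $0$ and $\pi$, and the normalizing constant is bounded above and below. This gives (A2). The additional continuity assumptions give (B1) and (B2) when $s>1$.

The derivative $\partial_ra=(u_R'-u_L')/(u_R'+u_L')$ is bounded away from $\pm1$. In case (a), inversion and composition preserve $C^s$, so (A3) holds with $k=0$. In case (b), $a$ is a $C^\infty$ function of $(p_L,p_R,r)$. Then (A3) holds for every $s$, and we choose $s>1$ with $\tau<d/\beta$. Theorems 1 and 3(a) give the positive statements.

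Finally, consider the laws used for the lower bounds when $k=0$. Those with $a=0$ have the form (1) with $p_L=p_R=0$. For (15), $a$ vanishes near $0$ and $\pi$ and has a small $C^s$ norm. Take $p_L=0$ and $p_R=1$, and define an even $f$ and an odd $w$ by
$$
f\{r-a(r)\}\propto H(\cos r),\qquad w\{r+a(r)\}=-2a(r).
$$
This represents the law in the form (1), with $w$ bounded in $C^s$, $\sup|w'|\le1/2$, and $f$ satisfying the stated conditions. ∎
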